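# ROOT-EXPONENTIAL CHATTERING OF THE BOX-CONSTRAINED DIRICHLET CONTROL FOR AN INVERSE CAUCHY PROBLEM IN A CONVEX POLYGON

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Cauchy problem for the Poisson equation in a convex polygon, written as a Dirichlet boundary control problem with constant bounds on the control. When the data cannot be fitted exactly, the optimal control is bang-bang. We ask how often it switches near a vertex of angle $\omega$ where the accessible and inaccessible boundaries meet. We assume that near this vertex the data admit a local solution whose trace is Hölder continuous and lies strictly between the bounds. Then there are infinitely many switches if $\omega\le\pi/2$, and also for obtuse $\omega$ if the misfit is small. Whenever there are infinitely many, the $n$-th switch lies at distance $C e^{-\gamma_k\sqrt n}(1+O(n^{-1/2}))$ from the vertex, where $\gamma_k^2=4\pi\omega^2/((2k+1)\pi-\omega)$ and $k\ge0$ is an integer. Every $k$ occurs, but $k\ge1$ occurs for at most one member of each two-parameter family of dipole perturbations of the data. Two examples on the unit square conclude the paper.

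*2020 Mathematics Subject Classification.* Primary: 49K20, 49J30; Secondary: 35R25, 65N21.

*Key words and phrases.* Cauchy problem, Dirichlet boundary control, bang-bang control, chattering, corner singularity.

## 1. Introduction

In the inverse Cauchy problem, a potential and its flux are measured on one part of a boundary, and the potential on the remaining part is sought. The problem appears in corrosion detection and thermal inspection. It is severely ill-posed, and a natural way to stabilize it is to impose known bounds on the missing values.

We first fix the model. Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon. Two of its vertices, $O$ and $O'$, divide the boundary $\Gamma$ into arcs $\Gamma_1$ and $\Gamma_2$. The interior angle at $O$ is $\omega\in(0,\pi)$. Given $f\in L^2(\Omega)$ and $g_D,g_N\in L^2(\Gamma_1)$, the Cauchy problem reads

$$-\Delta y=f\ \text{ in }\Omega,\qquad y=g_D,\quad \partial_ny=g_N\ \text{ on }\Gamma_1.\tag{1}$$

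Control formulations of (1) were proposed in [3, 9, 10]. Chang, Gong, Sun and Yan [4] took the Dirichlet value on $\Gamma_2$ as an $L^2$ control, so that discontinuous controls are admitted. With constant bounds $a<b$ and $U_{ad}=\{u\in L^2(\Gamma_2):a\le u\le b\}$, their problem is

$$\min_{u\in U_{ad}}J(u)=\frac12\int_{\Gamma_1}(y(u)-g_D)^2\,ds\tag{2}$$

subject to

$$-\Delta y=f\ \text{ in }\Omega,\qquad \partial_ny=g_N\ \text{ on }\Gamma_1,\qquad y=u\ \text{ on }\Gamma_2.\tag{3}$$

The Tikhonov regularized controls converge to the solution $\bar u$ of (2)–(3) as the parameter tends to zero [4, Thm. 2.6]. If the optimal value $J^*$ vanishes, then $\bar u$ is the trace of the solution of (1). For noisy data one expects $J^*>0$, and it is natural to ask what the method converges to in that case. It is easy to see that $\bar u$ then takes only the values $a$ and $b$, and that its switching points can accumulate only at vertices. We say that $\bar u$ *chatters* at $O$ if they accumulate there. Our question is whether this happens, and at what rate.

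The closest earlier results are the following. For approximation by Hardy functions under a pointwise bound, Baratchart, Leblond and Seyfert [1] proved that unattainable data saturate the bound almost everywhere. Bourgeois and Chesnel [2] analyzed the junction of $\Gamma_1$ and $\Gamma_2$ for the quasi-reversibility method, which is linear. Chattering was discovered for ordinary differential equations by Fuller [7], in whose example the switching times accumulate geometrically; see [14] for the general theory. In boundary control of the one-dimensional heat equation, switches can accumulate only at the final time (see Tröltzsch and Wachsmuth [13]). Christof [5] constructed a particular target for which they do. To our knowledge, neither the occurrence of chattering nor its rate has been established for (2)–(3).

We work under a condition that concerns only a neighborhood of $O$.

**(A)** There is a sector $\Omega_R=\Omega\cap B(O,R)$ and a function $y^\dagger\in H^1(\Omega_R)$ that satisfies the three equations (1) inside $B(O,R)$. Its trace $u^\dagger$ on $\Gamma_2$ belongs to $C^{0,\nu}[0,R]$ for some $\nu>0$, and $c:=u^\dagger(O)$ lies in $(a,b)$.

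By the Cauchy–Kovalevskaya theorem, (A) holds if $f,g_D,g_N$ are real-analytic at $O$ and $a<g_D(O)<b$. Piecewise polynomial measurements are analytic at $O$ in this sense.

Assume (A) and $J^*>0$. We prove that $\bar u$ chatters at $O$ if $\omega\le\pi/2$, and for obtuse $\omega$ if $J^*$ is small. Whenever it chatters, the distances $r_1>r_2>\cdots$ from $O$ to the nearby switching points satisfy

$$r_n=Ce^{-\gamma_k\sqrt n}\big(1+O(n^{-1/2})\big),\qquad \gamma_k=2\omega\sqrt{\frac{\pi}{(2k+1)\pi-\omega}},\tag{4}$$

with $C>0$ and an integer $k\ge0$. Thus $r_{n+1}/r_n\to1$, in contrast with Fuller's example. The data and the bounds affect the exponent only through $k$. Every $k$ occurs, but the values $k\ge1$ are exceptional in the sense of Theorem 4.4.

The proof counts complex zeros of the switching function by means of a monotone integer. This device is in the spirit of the discrete Lyapunov functions for delay equations [12]. To determine $k$ we use a sign property of the product of the state and the adjoint state, as in classical extremal problems for analytic functions [11].

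In section 2 we reduce the optimality system to a functional equation in a half-strip. Section 3 gives the asymptotics of its solutions. The main theorems are proved in section 4, and section 5 contains examples.

**Some notations.** We identify $\mathbb R^2$ with $\mathbb C$. The Hardy spaces of the unit disc are denoted by $\mathcal H^q$; see [8] for their standard properties. We write $A\asymp B$ if $A/B$ lies between two positive constants, and $C$ is a generic positive constant. We may assume $\nu\le1/4$. The number $M$ is an upper bound for $\|f\|_{L^2}$, $\|g_N\|_{L^2}$, $\|y^\dagger\|_{H^1}$, $\|u^\dagger\|_{C^{0,\nu}}$, $1/(b-c)$ and $1/(c-a)$. Finally,

$$a'=a-c<0,\qquad b'=b-c>0,\qquad L=2\omega,\qquad \sigma=\frac{\pi}{2\omega}>\frac12 .$$

## 2. Problem reformulation

Choose coordinates in which $O=0$ and, near $O$, the domain is $\{-\omega<\arg z<0\}$ with $\Gamma_2$ on the positive real axis. Let $\zeta$ map $\Omega$ conformally onto the upper half-plane, with $\zeta(O)=\infty$ and $\zeta(O')=0$. Then $\Gamma_2$ corresponds to $\zeta>0$, and $\zeta\sim Cz^{-\pi/\omega}$ at $O$. Hardy spaces refer to the variable $\lambda=(\zeta-i)/(\zeta+i)$.

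For bounded $u$ the state is $y(u)=y_0+\operatorname{Re}Y_u$. Here $y_0\in H^1(\Omega)$ solves (3) with $u=0$. The function $Y_u$ is holomorphic and real on $\Gamma_1$, and in the variable $\sqrt\zeta$ its real part is the Poisson integral of the even extension of $u$. This state satisfies the transposition identity used in [4]. The trace $Ku$ of $Y_u$ on $\Gamma_1$ is

$$(Ku)(-s)=\frac1\pi\int_0^\infty\frac{\sqrt s\,u(x)}{\sqrt x\,(x+s)}\,dx\tag{5}$$

in the variable $\zeta$.

For $\rho\in L^2(\Gamma_1)$, let $p\in H^1(\Omega)$ solve the adjoint problem

$$\Delta p=0\ \text{ in }\Omega,\qquad \partial_np=\rho\ \text{ on }\Gamma_1,\qquad p=0\ \text{ on }\Gamma_2.\tag{6}$$

The function $W=\partial_2p+i\partial_1p$ is holomorphic. With $\Gamma$ traversed clockwise,

$$\operatorname{Re}(W\,dz)=\partial_np\,ds\ \text{ on }\Gamma,\qquad \operatorname{Im}(W\,dz)=0\ \text{ on }\Gamma_2.\tag{7}$$

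The Green function of (6) is obtained by reflection in the variable $\sqrt\zeta$. Differentiating it gives

$$W\frac{dz}{d\zeta}=\frac1{\pi\sqrt\zeta}\int_0^\infty\frac{\sqrt s}{\zeta+s}\Big(\rho\Big|\frac{dz}{d\zeta}\Big|\Big)(-s)\,ds.\tag{8}$$

Comparison with (5) shows that $\int_{\Gamma_1}\rho\,Ku\,ds=-\int_{\Gamma_2}u\,\partial_np\,ds$. We shall also use

$$Y_u\in\mathcal H^q\ \text{ for all }q<\infty,\qquad W\frac{dz}{d\lambda}\in\mathcal H^q\ \text{ for some }q>1.\tag{9}$$

The first assertion is the theorem of M. Riesz. For the second, note that $dz/d\lambda\in L^s$ on the circle for some $s>1$, so that $\rho\,dz/d\lambda\in L^q$ for $q>1$ close to $1$. In the variable $\lambda$, formula (8) is a Cauchy integral conjugated by the factor $\sqrt{1-\lambda^2}$. This operator is bounded on $L^q$ for $1<q<2$, because $|1-\lambda^2|^{-q/2}$ is an $A_q$ weight.

**Lemma 2.1.** *Problem (2)–(3) has a unique solution $\bar u$. Let $p$ solve (6) with $\rho=y(\bar u)-g_D$. Then $\bar u=b$ where $\partial_np>0$, and $\bar u=a$ where $\partial_np<0$. If $J^*>0$, the zeros of $\partial_np$ are isolated on each open side of $\Gamma_2$. Moreover, $\rho$ depends continuously, and $\bar u$ weak-star continuously, on $g_D\in L^2(\Gamma_1)$.*

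*Proof.* By (5) and dominated convergence, $K$ is continuous from $U_{ad}$ with the weak-star topology into $L^2(\Gamma_1)$. It is injective, since $Y_u$ is determined by its values on $\Gamma_1$. Existence, uniqueness and continuity now follow by projection onto the compact convex set $K(U_{ad})$.

The optimality condition is $\int_{\Gamma_2}\partial_np\,(v-\bar u)\,ds\le0$ for all $v\in U_{ad}$, which gives the sign rule. Finally, $W$ extends holomorphically across the open sides of $\Gamma_2$, where $|W|=|\partial_np|$, and $W\not\equiv0$ if $\rho\ne0$. □

After a dilation we may assume $R>e^3$. Put $z=e^{-w}$ with $w=t+i\theta$, and regard all functions as functions of $w$. Near $O$, the arcs $\Gamma_2$ and $\Gamma_1$ become the lines $\theta=0$ and $\theta=\omega$, and $O$ becomes $t=+\infty$. The next definition allows a second sign of the angle, which will be needed when $t$ is reversed.

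**Definition 2.2.** A *corner solution of phase* $\chi\in\{\omega,-\omega\}$ is a triple $(W,Y,E)$ with the following properties for $t>-2$.

(i) $W\not\equiv0$ is holomorphic for $|\theta|<L$ and real for $\theta=0$.

(ii) $Y$ is holomorphic for $0<\theta<L$ and real for $\theta=\omega$, and $a'\le\operatorname{Re}Y\le b'$. At the boundary points $t$ and $t+iL$, $\operatorname{Re}Y$ equals $b'$ if $W(t)>0$ and $a'$ if $W(t)<0$.

(iii) $E$ is holomorphic for $0<\theta<L$, continuous up to both edges, and $|E|\le Ce^{-\nu t}$.

(iv) For $0<\theta<L$,

$$F(w):=Y(w)-E(w)=-\tfrac12\big[e^{-i\chi}W(w)+e^{i\chi}W(w-iL)\big].\tag{10}$$

The solution is called *bounded* if $W$ is bounded on $\{t\ge1,\ |\theta|\le\omega\}$.

The gradient estimate for the bounded harmonic function $\operatorname{Re}Y$ gives

$$|F(t+i\theta)|\le C\ell(\theta)\quad(t\ge-1),\qquad \ell(\theta):=1+|\log(\theta(L-\theta))|.\tag{11}$$

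**Lemma 2.3.** *Assume (A) and $J^*>0$. Let $Y=Y_{\bar u}-c$, and let $E$ be the holomorphic function, real on $\Gamma_1$, with $\operatorname{Re}E=y^\dagger-y_0-c$. Then $(W,Y,E)$ extends to a corner solution of phase $\omega$.*

*Proof.* Extend $Y$ and $E$ by reflection in $\theta=\omega$. Then (ii) follows from Lemma 2.1, because $W(t)=\partial_np$.

The function $\operatorname{Re}E$ has finite Dirichlet integral. Its values on both edges are $u^\dagger(e^{-t})-c$, with Hölder norm $O(e^{-\nu t})$ on $[t,t+1]$. It therefore differs from the Poisson integral of these values, cut off on the left, by a sine series of size $O(e^{-\pi t/L})$. Privalov's theorem on conjugate functions gives (iii).

Reflection in $\theta=0$ extends $W$ to $|\theta|<\omega$. On $\theta=\omega$ the Neumann datum $\rho=F$ is analytic, so $W$ is analytic up to this line. There (7) reads $\operatorname{Re}(e^{-i\omega}W)=-F$, which is (10) on that line. Solving (10) for $W(w)$ continues $W$ to $\omega\le\theta<L$, and a second reflection in $\theta=0$ completes the proof. □

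**Lemma 2.4.** *Under the assumptions of Lemma 2.3,*

$$|W'+(\sigma-1)W|\le C\qquad(t\ge1,\ |\theta|\le\omega).\tag{12}$$

*For fixed geometry and fixed $a,b,R,\nu$, the constants in (iii), (11) and (12) depend only on $M$ and an upper bound for $J^*$. If $\omega\le\pi/2$, the corner solution is bounded. If $\omega>\pi/2$, either it is bounded or $|W(t)|\to\infty$.*

*Proof.* Since $p\in H^1(\Omega)$, the function $V=e^{-w}W$ is square integrable on $\{t>0,\ |\theta|<\omega\}$. Also $\operatorname{Re}V(t\pm i\omega)=-e^{-t}\rho(t)$, where $\rho(s)=F(s+i\omega)$. Subtracting the Schwarz integral of these values and separating variables, we get

$$V(w)=-\frac1{2\omega}\int_0^\infty\frac{e^{-s}\rho(s)}{\cosh\sigma(w-s)}\,ds+\sum_{j\ge0}c_je^{-(2j+1)\sigma w}.$$

Applying $e^w(\frac d{dw}+\sigma)$ removes the term $j=0$. For $t\ge1$ this gives

$$W'+(\sigma-1)W=-\frac\sigma{2\omega}\int_0^\infty\frac{e^{(1-\sigma)(w-s)}}{\cosh^2\sigma(w-s)}\,\rho(s)\,ds+O(e^{(1-3\sigma)t}).\tag{13}$$

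As $3\sigma>1$, the kernel is integrable, which proves (12) for $|\theta|\le\omega/2$. For the remaining $\theta$, move the path of integration to $\operatorname{Im}s=\pm\omega/2$, where $\rho$ is bounded by (11). All constants have the stated dependence.

By (12), a bound for $W$ on the real axis extends to $|\theta|\le\omega$. If $\sigma>1$, then (12) gives such a bound directly. If $\sigma<1$, it gives $W(t)=c_*e^{(1-\sigma)t}+O(1)$ with a constant $c_*$.

If $\sigma=1$, then $W'$ is bounded. Hence, when $t$ and $W(t)$ are both large, $W$ is positive on a long interval centered at $t$. By (ii), $\rho$ is close to $b'$ on the middle half of this interval, and (13) gives $W'(t)<0$. So $W$ is bounded above, and in the same way it is bounded below. □

## 3. Asymptotics of corner solutions

We first show that a bounded corner solution has a limit. We then locate the zeros of $W$ when this limit is zero.

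### 3.1. The limit at the corner

**Lemma 3.1.** *For a bounded corner solution, $W(t+i\theta)$ tends to a constant $W_\infty$ as $t\to\infty$, locally uniformly in $|\theta|<L$. Either $W_\infty=0$, or $\omega>\pi/2$ and $W_\infty\in\{a'/|\cos\omega|,\ b'/|\cos\omega|\}$.*

*Proof.* By (10) and (11), $W$ and $W'$ are bounded for $t\ge2$ on every strip $|\theta|\le L'<L$. Write $e^{-i\chi}W=\xi_1+i\xi_2$, and apply Cauchy's theorem to $FW'$ on $S=[2,T]\times[0,\omega]$. All terms $O(1)$ below are uniform in $T$.

The vertical sides contribute $O(1)$ by (11). On the lower side,

$$\operatorname{Re}(FW')=\frac d{dt}\max(a'W,b'W)+O(e^{-\nu t}),$$

and the integral of this is $O(1)$. On the upper side $F=-\xi_1$, so

$$\operatorname{Re}(FW')=-\cos\chi\;\xi_1\,\partial_t\xi_1+\sin\chi\;\xi_1\,\partial_t\xi_2 .$$

Since $\sin\chi\ne0$, the integral of $\xi_1\,d\xi_2$ over the upper side is $O(1)$. The same holds on the vertical sides, and on the lower side, where $\xi_1$ and $\xi_2$ are constant multiples of $W$. Therefore

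$$\iint_S|W'|^2=\oint_{\partial S}\xi_1\,d\xi_2=O(1).$$

It follows that every locally uniform limit of translates $W(\cdot+s_j)$, $s_j\to\infty$, is a real constant $W_\infty$. If $W_\infty>0$, then $Y(\cdot+s_j)\to b'$ by (ii), and (10) gives $b'=-W_\infty\cos\omega$. If $W_\infty<0$, the same holds with $a'$. The set of limit points of $W(t)$ is thus finite. It is also connected, so it is a single point. □

### 3.2. The distribution of the zeros

In this subsection the corner solution is bounded and $W_\infty=0$. Put $\alpha=-\pi a'/(b-a)\in(0,\pi)$ and

$$h(x)=\sin\frac{\pi x}{2(b-a)}\Big/\sin\Big(\frac{\pi x}{2(b-a)}+\alpha\Big).$$

On the strip $\Sigma=\{\frac32a'\le\operatorname{Re}x\le\frac32b'\}$ the function $h$ is holomorphic, bounded and Lipschitz. Its only zero there is $0$, and $h'(0)>0$. It maps the line $\operatorname{Re}x=b'$ onto the arc $\{e^{is}:|s|<\alpha\}$, and the line $\operatorname{Re}x=a'$ onto the complementary open arc. Also $h(x)\to e^{\pm i\alpha}$ as $\operatorname{Im}x\to\pm\infty$.

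By (10),

$$G:=-\tfrac12e^{-i\chi}W=Y-E+\tfrac12e^{i\chi}W(\cdot-iL).$$

As $t\to\infty$, we have $G\to0$ for $0\le\theta\le\omega$ and $G-Y\to0$ for $\omega\le\theta<L$. Hence, for large $t$ and $0\le\theta<L$, the function $G$ takes values in $\Sigma$. Thus $B=h(G)$ is bounded and holomorphic there, with the same zeros as $W$.

Suppose that $W$ changes from negative to positive at a real point $s$. Near $s+iL$ we then have $Y=-i\frac{b-a}\pi\log(w-s-iL)+O(1)$, so $B\to e^{i\alpha}$ at this point. At a sign change of the opposite kind, $B\to e^{-i\alpha}$. Thus $B$ is continuous up to $\theta=L$. With $m(t)=|W(t)|+e^{-\nu t}$,

$$B(t+iL)=h(Y(t+iL))+O(m(t)),\qquad |h(Y(t+iL))|=1.\tag{14}$$

Using principal values, define

$$\psi(t)=\operatorname{Arg}\big(B(t+iL)\operatorname{sgn}W(t)\big),\qquad \varphi(t)=\operatorname{Arg}\frac{B(t)}{G(t)}=O(m(t)).$$

By (14), $|\psi|\le\max(\alpha,\pi-\alpha)+o(1)<\pi$, so $\psi$ is continuous between sign changes of $W$. At a sign change it passes from $\alpha-\pi$ to $\alpha$, or from $-\alpha$ to $\pi-\alpha$. In both cases the jump is $+\pi$.

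When the segment from $t$ to $t+iL$ contains no zero of $B$, let $I(t)$ be the increment of $\arg B$ along it. Comparing the arguments at its two ends gives

$$I(t)=\psi(t)-\varphi(t)+\chi-(2k(t)+1)\pi,\qquad k(t)\in\mathbb Z.\tag{15}$$

**Lemma 3.2.** *The integer $k(t)$ is eventually constant. All zeros of $W$ with large real part are real and simple, and*

$$\Phi(t):=-\int_0^L\log|B(t+i\theta)|\,d\theta=O(t).$$

*Proof.* By (14), the zeros of $B$ do not accumulate at $\theta=L$. When the segment passes a zero of order $j$ with $0<\theta<L$, the increment $I$ jumps by $2\pi j$, so $k$ decreases by $j$. When it passes a real zero of order $j$, the increment jumps by $\pi j$. At the same time $\psi$ jumps by $\pi$ if $j$ is odd and by $0$ if $j$ is even, so $k$ decreases by $\lfloor j/2\rfloor$. Elsewhere $k$ is locally constant. Thus $k$ is nonincreasing, and it drops at every nonreal or multiple zero.

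The function $\Phi$ is continuous and bounded below. Cauchy's theorem for $\log B$, on rectangles free of zeros, gives $\Phi'=-I$. If $k(t)\le-2$ for some $t$, then (15) gives $\Phi'\le-\pi+o(1)$ from there on, which is impossible. So $k$ is eventually constant, and all assertions follow. □

**Theorem 3.3.** *Let $(W,Y,E)$ be a bounded corner solution of phase $\chi$ with $W_\infty=0$. There is an integer $k\ge0$ such that, with $\beta=(2k+1)\pi-\chi$, the number $N(t)$ of zeros of $W$ in $(0,t]$ satisfies*

$$N(t)=\frac{\beta}{\pi L^2}\,t^2+c_1t+O(1)\tag{16}$$

*for some constant $c_1$. Put $\tau=2\beta/L^2$, so that $\tau L=\beta/\omega$. For fixed $0<\theta<\omega$, as $t\to\infty$,*

$$|W(t+i\theta)|\asymp e^{-\tau(L-\theta)t},\qquad |F(t+i\theta)|\asymp e^{-\tau\theta t}.\tag{17}$$

*For each $\eta>0$, uniformly in $t\ge1$ and $0<\theta\le\omega$,*

$$|W(t+i\theta)|\le C_\eta e^{\eta t-\tau(L-\theta)t},\qquad |F(t+i\theta)|\le C_\eta\,\ell(\theta)\,e^{\eta t-\tau\theta t}.\tag{18}$$

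*Proof.* Let $k$ be the final value of $k(t)$. Its sign is not yet known, but $\beta\ne0$. After a translation, the preceding discussion applies for all $t\ge0$, with $k(t)=k$ and $W(0)\ne0$. Let $t_1<t_2<\cdots$ be the positive zeros of $W$, of which there may so far be finitely many. Put $N=0$ on the negative axis.

*Step 1. Factorization.* Since $\Phi=O(t)$, there is $\theta\in[0,\omega/2]$ with $|W(t+i\theta)|\ge e^{-Ct}$. Jensen's formula on the disc of radius $\omega$ about this point gives $N(t+1)-N(t)=O(t)$. Hence the Blaschke product

$$\Pi(w)=\prod_n\tanh\frac{\pi(t_n-w)}{4L}$$

converges. A continuous branch of $\arg\Pi$ in $0<\theta<L$ has the boundary values $-\pi N(t)$ on $\theta=0$ and $-\Theta(t)$ on $\theta=L$, where

$$\Theta=\pi N*P,\qquad P(t)=\frac1{2L}\operatorname{sech}\frac{\pi t}{2L},\qquad \widehat P(\xi)=\operatorname{sech}L\xi .$$

Moreover,

$$-\log|\Pi(t+i\theta)|=\sum_ng_\theta(t-t_n),\qquad g_\theta(x)=\operatorname{artanh}\frac{\cos(\pi\theta/2L)}{\cosh(\pi x/2L)}.\tag{19}$$

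We have $\int_{\mathbb R}g_\theta=\pi(L-\theta)$ and $\int_0^Lg_\theta\,d\theta\le CP$.

The quotient $W/\Pi$ is real and of one sign on the positive axis. For a suitable real constant $q_0$, the function $Q=\log(B/\Pi)-iq_0$ therefore satisfies

$$\operatorname{Im}Q(t)=\varphi(t),\qquad \operatorname{Re}Q(t+iL)=\log|B(t+iL)|,\qquad \int_0^L|\operatorname{Re}Q|\,d\theta=O(t).$$

Both boundary data are $O(m(t))$. For $t>0$ they are also attained by

$$Q_1(w)=\frac1{2L}\int_0^\infty\bigg(\frac{\varphi(s)}{\sinh\frac{\pi(s-w)}{2L}}+\frac{\log|B(s+iL)|}{\cosh\frac{\pi(s-w)}{2L}}\bigg)ds .$$

By reflection, $Q-Q_1$ extends to the half-plane $t>0$ and changes sign under $w\mapsto w+2iL$. It is thus a Laurent series in odd powers of $e^{\pi w/2L}$. The polynomial bound for the mean of its real part excludes the positive powers.

The kernels in $Q_1$ decay like $e^{-\pi|t-s|/2L}$, and their singularities are those of the Hilbert transform. Since $\nu<\pi/2L$, we obtain for $t\ge1$

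$$\|Q(\cdot+iL)\|_{L^2(t,t+1)}\le C\tilde m(t),\qquad \tilde m(t):=\sup_{s\ge0}e^{-\nu|t-s|}m(s)\to0.\tag{20}$$

Likewise $Q(t+i\theta)\to0$, locally uniformly in $0<\theta<L$.

Now $B(t+i\omega)\to0$, so $\Pi(t+i\omega)\to0$. Since $g_\omega\asymp P$, formula (19) gives

$$\Theta'(t)=\pi\sum_nP(t-t_n)\to\infty .$$

In particular there are infinitely many zeros. Note also that $|\Theta^{(j)}|\le C_j\Theta'$ for every $j\ge1$.

*Step 2. An equation for $N$.* Put $q(t)=\operatorname{Im}Q(t+iL)$. The factorization gives $I=\pi N-\Theta+q-\varphi$, so (15) becomes

$$\Theta-\pi N=\beta-\psi+q.\tag{21}$$

Let $\Psi$ be the $2\pi$-periodic function with $\Psi(x)=x$ for $|x|<\alpha$ and $\Psi(x)=x-\pi$ for $\alpha<x<2\pi-\alpha$. It is odd, and hence has mean zero. By (14),

$$\psi=\Psi\big(q_0-\Theta+q+O(m)\big)+O(m).$$

On $[t,t+1]$ the derivative $\Theta'$ is large and varies by a bounded factor. So the subset where $\Theta-q_0$ is within $\eta$ of a jump of $\Psi$ has measure $O(\eta)$. By (20), the subset where $|q+O(m)|>\eta$ has measure $O(\tilde m^2/\eta^2)$. Taking $\eta=\tilde m^{2/3}$, we find

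$$\Theta-\pi N=\beta+\Psi(\Theta-q_0)+\mathcal R,\qquad \int_t^{t+1}|\mathcal R|\le C\tilde m(t)^{2/3}.\tag{22}$$

*Step 3. The leading order.* Let $\kappa(t)=\int_{|t|}^\infty(x-|t|)P(x)\,dx$. Then $\kappa\asymp P$ and $\kappa''=P-\delta$, where $\delta$ is the Dirac measure. For $\Lambda=\pi N*\kappa$ this gives

$$\Lambda''=\Theta-\pi N,\qquad \Lambda'=\pi\sum_n\kappa(t-t_n)\asymp\Theta' .$$

An integration by parts shows that $\int_t^{t+1}\Psi(\Theta-q_0)=O(1/\Theta'(t))\to0$. Hence (22) yields $\Lambda'=\beta t+o(t)$. As $\Lambda'>0$ and $\beta\ne0$, we conclude that $\beta>0$, that is, $k\ge0$. We also obtain $\Theta'\asymp t$.

By (19), $W(t\pm i\omega)$ now decays exponentially. The Phragmén–Lindelöf principle gives the same for $W(t)$, and hence for $\tilde m(t)$.

*Step 4. The remainder.* Say that a smooth function has order $j$ if it and all its derivatives are $O(t^{-j})$. Then $1/\Theta'$ has order $1$. Let $\Psi_0$ be bounded and periodic with mean zero, and let $\Psi_1,\Psi_2$ be its successive primitives with mean zero. We evaluate all three at $\Theta-q_0$. If $A$ has order $j$, then

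$$A\Psi_0=\big(A\,\Theta'^{-2}\Psi_2\big)''+A_1\Psi_1+A_2\Psi_2,$$

where $A_1$ and $A_2$ have order $j+1$. Three rounds of this identity give $\Psi(\Theta-q_0)=Z''+O(t^{-3})$ with $Z$ bounded. Integrating (22) twice, we obtain

$$\Lambda=\tfrac12\beta t^2+c_2t+O(1).$$

Next, $\Theta-\pi N$ is bounded. Indeed, by (20) and the exponential decay of $\tilde m$, every interval of length $1/t$ near a large $t$ contains a point where $|q|\le1$. At such points (21) is bounded. The bound extends to all points because $N$ is monotone and $\Theta'=O(t)$.

The function

$$\frac1{1-\operatorname{sech}L\xi}-\frac2{L^2\xi^2}$$

is holomorphic and equal to $1+O(|\xi|^{-2})$ in a strip about the real axis. It is therefore the Fourier transform of $\delta+\kappa_1$, where $\kappa_1$ is a bounded function that decays exponentially. Since $\widehat\kappa=(1-\operatorname{sech}L\xi)/\xi^2$, we get

$$\pi N-\frac2{L^2}\Lambda=-(\delta+\kappa_1)*(\Theta-\pi N)=O(1).$$

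This proves (16).

*Step 5. Decay.* Inserting (16) into (19) gives $\log|W(t+i\theta)|=-\tau(L-\theta)t+O(1)$, locally uniformly in $0<\theta<L$. Together with (10), this proves (17). It also proves (18) for $\theta\ge\eta/\tau$, where we may take $\eta$ small. For smaller $\theta$, use (11) for $F$, and the Phragmén–Lindelöf principle in $|\theta|<\eta/\tau$ for $W$. □

## 4. Switching law for the Cauchy problem

We now return to problem (2)–(3).

**Theorem 4.1.** *Assume (A) and $J^*>0$. Then either $\bar u$ is constant near $O$, or it chatters at $O$ and (4) holds with an integer $k\ge0$. If $\omega\le\pi/2$, it always chatters.*

*Proof.* By Lemmas 2.4 and 3.1 there are two cases. In the first, $\omega>\pi/2$ and $|W(t)|$ has a limit in $[1/M,\infty]$. Then $\bar u$ is constant near $O$.

In the second, the corner solution is bounded and $W_\infty=0$. By Lemma 3.2, all large zeros of $W$ are switching points. Completing the square in (16) gives $N(t)=\gamma_k^{-2}(t+c_3)^2+O(1)$. Hence $t_n=\gamma_k\sqrt n-c_3+O(n^{-1/2})$, which is (4). □

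**Remark 1.** The threshold $\pi/2$ is sharp. Let $\omega>\pi/2$ and $f=g_N=0$, and let $g_D$ be bounded. Then $|\zeta|^{1/2}$ is integrable on $\Gamma_1$. By (8), $W$ has constant sign near $O$ whenever $\int_{\Gamma_1}|\zeta|^{1/2}\rho\,ds\ne0$. Since $\rho\le b-g_D$, this happens if $g_D=c$ near $O$ and $g_D$ is large enough elsewhere.

Small noise nevertheless produces chattering at obtuse corners as well.

**Theorem 4.2.** *Let $\pi/2<\omega<\pi$. There is $\delta_0>0$, depending only on the geometry and on $a,b,R,\nu,M$, such that $\bar u$ chatters at $O$ whenever (A) holds and $0<J^*\le\delta_0$.*

*Proof.* Otherwise there are data with $0<J_j^*\to0$ whose controls do not chatter. Then $W_j\to0$ locally uniformly on the real axis, while $\lim_{t\to\infty}|W_j(t)|\ge1/M$. Let $s_j$ be the first $t\ge1$ with $|W_j(t)|=1/(2M)$. Then $s_j\to\infty$, and (12) gives

$$|W_j(w+s_j)|\le C\big(1+e^{(1-\sigma)t}\big)\qquad(t\ge1-s_j,\ |\theta|\le\omega).$$

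By (10) and (11), we may pass to a subsequence along which the translates $W_j(\cdot+s_j)$ and $Y_j(\cdot+s_j)$ converge locally uniformly, and the numbers $c_j$ converge. The limits $W,Y$ satisfy Definition 2.2 for all real $t$, with $E=0$ and $\chi=\omega$. Here (ii) passes to the limit because $|W(0)|=1/(2M)$, so that the translated controls converge almost everywhere.

The triple $(W(-w),Y(iL-w),0)$ is a bounded corner solution of phase $-\omega$. Since $|W(t)|\le1/(2M)$ for $t\le0$, Lemma 3.1 shows that its limit is zero. Theorem 3.3 therefore applies to it with $\beta\ge\pi+\omega$. By (18),

$$\int_0^\omega|e^{-w}YW|\,d\theta\le C_\eta\,e^{-(\pi/\omega-2\eta)|t|}\to0\qquad(t\to-\infty).$$

As $t\to+\infty$, the same integral is $O(e^{-\sigma t})$. Apply Cauchy's theorem to $e^{-w}YW$ in $0<\theta<\omega$ and take real parts. This gives

$$\int_{\mathbb R}e^{-t}\max\big(a'W(t),b'W(t)\big)\,dt=-\int_{\mathbb R}e^{-t}\,Y(t+i\omega)^2\,dt .$$

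The left side is positive and the right side is not, a contradiction. □

It remains to discuss the integer in (4), which we call the *index* of the data. Data that satisfy (A) with $J^*=0$ are given the index $\infty$. For them $W=F=0$, so (18) holds with every $\beta$.

Fix $z_0\in\Omega$, and put $\zeta_0=\zeta(z_0)$ and $\Xi=(\zeta-\zeta_0)(\zeta-\bar\zeta_0)$. For $k\ge0$ and a real polynomial $\mu$ of degree at most $2k+1$, define

$$D_\mu=\frac{-i\sqrt\zeta\,\mu(\zeta)}{\Xi^{k+1}}.\tag{23}$$

This function is real on $\Gamma_1$ and imaginary on $\Gamma_2$. It has a pole at $z_0$ unless $\mu=0$. For $k=0$, its real part is the potential of a dipole of arbitrary moment at $z_0$. Decrease $R$ so that $z_0\notin\overline{\Omega_R}$. Replacing $g_D$ by $g_D+D_\mu$ and $y^\dagger$ by $y^\dagger+\operatorname{Re}D_\mu$ then preserves (A), with the same $u^\dagger$.

**Lemma 4.3.** *Assume (A), and let $\mu\ne0$ in (23). Then $g_D$ and $g_D+D_\mu$ cannot both have index greater than $k$.*

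*Proof.* Suppose that they do, and label the two problems by $1$ and $2$. Put

$$F_*=Y_{\bar u_2}-Y_{\bar u_1}-D_\mu,\qquad W_*=W_2-W_1 .$$

Then $F_*=\rho_2-\rho_1$ on $\Gamma_1$, $\operatorname{Re}F_*=\bar u_2-\bar u_1$ on $\Gamma_2$, and $F_*=F_2-F_1$ near $O$. The function $\Xi^{k+1}F_*W_*$ is holomorphic in $\Omega$. By (9), Cauchy's theorem applies to it on $\Omega\cap\{|z|>r\}$.

Both problems satisfy (18) with $\beta=(2k+3)\pi-\omega$. On the arc $|z|=r$ we have $|\Xi|^{k+1}\le Cr^{-(2k+2)\pi/\omega}$. The arc therefore contributes $O(r^{\pi/\omega-2\eta})$, which tends to zero. Taking real parts and using (7), we get

$$\int_{\Gamma_1}\Xi^{k+1}(\rho_2-\rho_1)^2\,ds+\int_{\Gamma_2}\Xi^{k+1}(\bar u_2-\bar u_1)(\partial_np_2-\partial_np_1)\,ds=0 .$$

Now $\Xi>0$ on $\Gamma$, and the second integrand is nonnegative by Lemma 2.1. Hence $F_*=0$ on $\Gamma_1$, and so $F_*\equiv0$. This is impossible, because $F_*$ has a pole. □

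**Theorem 4.4.** *Assume (A) and take $k=0$ in (23). At most one member of the two-parameter family $g_D+D_\mu$ has an index in $\{1,2,\dots,\infty\}$. In particular, if $\omega\le\pi/2$, then for every $\mu$ with at most one exception the control chatters at $O$ and*

$$r_n=C\exp\Big(-2\omega\sqrt{\frac{\pi n}{\pi-\omega}}\Big)\big(1+O(n^{-1/2})\big).$$

*Proof.* Any two members of the family differ by some $D_\mu$ with $\mu\ne0$. The claims follow from Lemma 4.3 and Theorem 4.1. □

The higher indices cannot be removed from Theorem 4.1.

**Theorem 4.5.** *For every convex polygon as above and every integer $k\ge0$, there are data satisfying (A) whose index is $k$.*

*Proof.* Take $f=g_N=0$, $c=(a+b)/2$ and $g_D=c+D_\mu$. Let $\mu$ range over a small sphere about $0$ in the $(2k+2)$-dimensional space of polynomials in (23). The datum $c$ has index $\infty$, so Lemma 4.3 gives $J^*>0$. Also $J^*\le\frac12\|D_\mu\|^2_{L^2(\Gamma_1)}$. By Theorems 4.1 and 4.2 all these controls chatter, and by Lemma 4.3 their indices are at most $k$.

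Let $W_\mu$ be the corresponding function $W$, and put $F_\mu=Y_{\bar u}-c-D_\mu$. The map $\mu\mapsto W_\mu$ is odd, and it is continuous by Lemma 2.1. By the Borsuk–Ulam theorem, for each large integer $j$ there is $\mu_j$ on the sphere such that $W_{\mu_j}$ vanishes to order at least $k$ at $\zeta=ij$. By (9),

$$H_j=\frac{\Xi^{k+1}}{(1+\zeta^2/j^2)^k}\,F_{\mu_j}W_{\mu_j}\frac{dz}{d\zeta}\in\mathcal H^1 .$$

Lemma 2.1 and (7) show that $\operatorname{Re}H_j\le0$ on the boundary, and hence everywhere. Along a subsequence $\mu_j\to\mu$. The limit $H=\Xi^{k+1}F_\mu W_\mu\,dz/d\zeta$ then has nonpositive real part in the half-plane. By the Herglotz representation, $H=O(|\zeta|)$ as $\zeta\to\infty$ nontangentially.

Let $k'\le k$ be the index for this $\mu$. On the ray $\theta=\omega/2$ we have $|\zeta|\asymp e^{\pi t/\omega}$ and $|dz/d\zeta|\asymp e^{-t}/|\zeta|$. So (17) gives $|H|\asymp|\zeta|^{2(k-k')}$ there. Thus $2(k-k')\le1$, and $k'=k$. □

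**Remark 2.** A chattering control has infinite total variation. By lower semicontinuity, the total variations of the regularized controls of [4] then tend to infinity as the regularization parameter tends to zero.

Error estimates for bang-bang problems commonly assume that the set where the switching function has modulus at most $s$ has measure $O(s)$; see [6]. Under (A) and $J^*>0$, this assumption always fails when $\omega<\pi/2$. Indeed, (18) gives $|\partial_np|\le C_\eta r^{\beta/\omega-\eta}$ at distance $r$ from $O$, and $\beta/\omega>1$.

## 5. Examples

As in [4], let $\Omega=(0,1)^2$ and $\Gamma_2=\{0\}\times[0,1]$. Both junctions are right angles, so $\gamma_k=\pi\sqrt{2/(4k+1)}$.

**Example 5.1.** Take the data of the solution $e^{x_1+x_2}$ from [4, Example 5.2], and let $a<1$ and $b>e$. Add to $g_D$ any continuous piecewise linear noise that has a kink inside a side of $\Gamma_1$. Suppose that the perturbed values at the two junctions stay in $(a,b)$.

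Then (A) holds at both junctions. Every state $y(u)$ is analytic on the open sides of $\Gamma_1$, so the kink forces $J^*>0$. By Theorem 4.1, the optimal control chatters at both ends of $\Gamma_2$ and obeys (4), however small the noise is.

**Example 5.2.** Let $f=0$, $b=-a=3$ and $z_0=(1+i)/2$. Let $g_D,g_N$ be the Cauchy data of

$$y^\dagger=\operatorname{Re}\frac1{x_1+ix_2-z_0}.$$

These are the measurements produced by a dipole that the model ignores. Since $|y^\dagger|\le2$ on $\Gamma$, condition (A) holds at both junctions.

Take $k=0$ in (23), and choose $\mu\ne0$ so that $y^\dagger-\operatorname{Re}D_\mu$ is regular at $z_0$. This difference is the state of the admissible control $y^\dagger|_{\Gamma_2}$. Hence $g_D-D_\mu$ has index $\infty$, and it is the only exception in Theorem 4.4. At each end of $\Gamma_2$, the switching points for the datum $g_D$ therefore satisfy

$$r_n=Ce^{-\pi\sqrt{2n}}\big(1+O(n^{-1/2})\big).$$

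## REFERENCES

[1] L. Baratchart, J. Leblond and F. Seyfert, Constrained extremal problems in the Hardy space $H^2$ and Carleman's formulas, INRIA Research Report 7087, 2009, arXiv:0911.1441.

[2] L. Bourgeois and L. Chesnel, On quasi-reversibility solutions to the Cauchy problem for the Laplace equation: regularity and error estimates, *ESAIM Math. Model. Numer. Anal.*, 54 (2020), 493–529.

[3] A. Chakib and A. Nachaoui, Convergence analysis for finite element approximation to an inverse Cauchy problem, *Inverse Problems*, 22 (2006), 1191–1206.

[4] L. Chang, W. Gong, G. Sun and N. Yan, PDE-constrained optimal control approach for the approximation of an inverse Cauchy problem, *Inverse Probl. Imaging*, 9 (2015), 791–814.

[5] C. Christof, A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation, preprint, 2025, arXiv:2506.12768.

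[6] K. Deckelnick and M. Hinze, A note on the approximation of elliptic control problems with bang-bang controls, *Comput. Optim. Appl.*, 51 (2012), 931–939.

[7] A. T. Fuller, Relay control systems optimized for various performance criteria, in *Proceedings of the First IFAC World Congress (Moscow, 1960)*, Butterworths, London, 1961.

[8] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, New York, 1981.

[9] W. Han, J. Huang, K. Kazmi and Y. Chen, A numerical method for a Cauchy problem for elliptic partial differential equations, *Inverse Problems*, 23 (2007), 2401–2415.

[10] S. I. Kabanikhin and A. L. Karchevsky, Optimizational method for solving the Cauchy problem for an elliptic equation, *J. Inverse Ill-Posed Probl.*, 3 (1995), 21–46.

[11] A. J. Macintyre and W. W. Rogosinski, Extremum problems in the theory of analytic functions, *Acta Math.*, 82 (1950), 275–325.

[12] J. Mallet-Paret and G. R. Sell, Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions, *J. Differential Equations*, 125 (1996), 385–440.

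[13] F. Tröltzsch and D. Wachsmuth, On the switching behavior of sparse optimal controls for the one-dimensional heat equation, *Math. Control Relat. Fields*, 8 (2018), 135–153.

[14] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, Boston, 1994.
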